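# Multidimensional Matching with Mismeasured Skills: Identification without Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies worker-job matching with a bilinear surplus when skills, wages, and skill requirements are all measured with error. We show that one cross section identifies the production technology, with no instrument, second measurement, or knowledge of the error distribution. The errors in skills and wages must be jointly independent of true skills, but they may depend on each other arbitrarily. The errors in requirements need only have mean zero given true skills and the other errors. Attributes are continuously distributed and satisfy a tail condition and a support condition, both of which hold in the Gaussian model. Identification comes from the convexity of the equilibrium wage, and it holds even in examples where the wage function and the skill distribution are not identified. For bounded economies with regular densities and uniformly convex wages, we give a sieve estimator that is consistent under second-moment bounds on the errors. When the skill and wage errors are ordinary smooth, its rate approaches $n^{-1/2}$ as the economy becomes smoother. When they are normal, no estimator attains a polynomial rate uniformly.

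## 1. Introduction

Assignment models explain wages and the allocation of workers to jobs through complementarities in production. When workers have several skills, the object of interest is a matrix of complementarities, and Lindenlaub (2017) interprets its movement over time as task-biased technological change. Kim and Lee (2024) show that this matrix is identified without her assumption of normal attributes. Their model allows errors in wages and skill requirements, but it treats worker skills as exactly observed. They single out the removal of this restriction as an open problem.

The restriction matters because measured skills are imputed from schooling and training records, and the resulting bias can be invisible. We show that when skills and their errors are normal, the mismeasured data fit the model with exact skills perfectly, but with the wrong technology. In the diagonal case, each complementarity is multiplied by the reliability ratio of the corresponding skill. Conditional means then cannot distinguish technological change from a change in the quality of measurement.

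In this paper, we identify the technology when all three groups of variables are mismeasured. The number of skills is arbitrary. The errors in skills and wages are classical, with an unknown joint distribution. The errors in requirements have conditional mean zero and may be heteroskedastic. Attributes have densities, and the true economy satisfies a tail condition and a support condition. The technology is identified in every such economy, including the Gaussian one.

The argument has a simple interpretation. Consider a firm whose vector of marginal products of skill is $p$. Let it draw a worker from the data with probability proportional to $\exp\{\lambda(p'x-w)\}$, where $p'x-w$ is the profit computed from measured skills and measured wages. Classical errors do not change the distribution of the true type that is drawn. Because the equilibrium wage is convex, this distribution concentrates, as $\lambda$ grows, on the worker whom the firm actually hires. The average measured job of the selected workers therefore converges to the firm's own job. This reveals the map from marginal products to jobs, which is the inverse of the technology.

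Two obstacles separate this idea from a proof. The errors need not have exponential moments. In addition, the econometrician does not know which vectors $p$ belong to actual firms, so a rival model might explain the data with an entirely different set of them. We remove the first obstacle by analytic continuation and the second by a duality inequality.

We then turn to estimation in a class of bounded economies. We propose a sieve estimator in which the error distribution cancels from the criterion. It converges at least at rate $\log\log n/\log n$ under second-moment bounds on the errors. If the economy is smooth and the characteristic function of the skill and wage errors decays at most polynomially, the rate is polynomial. We also prove that a logarithmic rate is unavoidable when these errors are normal.

The rest of this section reviews earlier work. Section 2 sets out the matching model. Section 3 states the identification results and shows what fails without their assumptions. Section 4 defines the estimator, and Section 5 gives its rates and the lower bound. Section 6 concludes. All proofs are in the appendix.

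### 1.1. Related literature

The empirical matching literature following Choo and Siow (2006) and Dupuy and Galichon (2014) adds unobserved heterogeneity to the surplus and takes recorded attributes to be exact. Dupuy and Galichon (2022) include a normal error in wages. Lindenlaub (2017) and Kim and Lee (2024) keep the assignment deterministic and put errors in wages and requirements. In inverse optimal transport, Peyré, Poon, and Tron (2026) identify a bilinear cost up to scale from one exactly observed coupling under a spanning condition. Relative to Kim and Lee, we allow errors in skills at the price of stronger conditions on the other errors. Proposition 2 shows that some strengthening is necessary.

Nonlinear models with mismeasured regressors are usually identified through instruments or repeated measurements (Schennach, 2004; Hu and Schennach, 2008). Cunha, Heckman, and Schennach (2010) treat latent skills in this way. Without such information, the linear model requires nonnormality (Reiersøl, 1950; Ben-Moshe, 2021). Schennach and Hu (2013) study nonparametric regression with one regressor and mutually independent errors.

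The closest general result is that of Gassiat, Le Corff, and Lehéricy (2022). They identify a multivariate signal whose tails are lighter than Gaussian and whose components satisfy a dependence condition. The noise must be independent of the signal and consist of two independent blocks. Within the class of bounded economies, their theorem yields our supplementary Theorem 2. These approaches identify the latent distribution or the regression function. Our main theorem cannot be obtained that way, because under its assumptions neither object need be identified.

Several of our tools are borrowed. Ratios of Fourier transforms remove a classical error in Schennach (2004), and their cross-multiplied form is the cross relation of Xu, Liu, Tong, and Kailath (1995) in blind channel identification. Extrapolation of a Fourier transform from a neighborhood of zero follows Meister (2007) and Gassiat, Le Corff, and Lehéricy (2022). Brunel, Klusowski, and Yang (2021) use directional extremes to recover a convex support under Gaussian noise. Logarithmic rates under normal errors are familiar from Fan and Truong (1993), and our lower bound uses moment matching by duality, as in Lepski, Nemirovski, and Spokoiny (1999).

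## 2. Multidimensional matching with latent skills

A worker has skills $x^*\in\mathbb R^d$ and a job has requirements $y^*\in\mathbb R^d$, where $d\ge1$. Their distributions are $P$ and $Q$, with supports $\mathcal X$ and $\mathcal Y$. A match produces
$$s(x,y)=x'Ay+x'b=x'(Ay+b).$$
We call $\theta=(A,b)$ the technology and $Ay+b$ the *skill price* of job $y$.

**Assumption 1.** (i) $P$ and $Q$ are absolutely continuous and have finite second moments. (ii) $A$ is invertible.

By Brenier's theorem (Villani, 2003, Theorem 2.12), there is a convex function $g$ whose gradient carries $P$ to the distribution of skill prices. As in Kim and Lee (2024, Proposition 1), the equilibrium wage and assignment are
$$w^*=g(x^*),\qquad y^*=T(x^*):=A^{-1}\big(\nabla g(x^*)-b\big).\tag{2.1}$$
An *economy* consists of $\theta$, $P$, $Q$, and such a function $g$. We write $p^*=Ay^*+b$.

The highest profit available at the skill price $p$ is
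$$v(p)=\operatorname{ess\,sup}\,(p'x^*-w^*)\in(-\infty,\infty].$$
Let $D$ be the interior of $\{v<\infty\}$. We normalize $g$ to be the convex conjugate of $v$. The proof of Proposition 1 shows that this leaves $w^*$ and $y^*$ unchanged almost surely.

A price $p$ is *regular* if $p\in D$, $v$ is differentiable at $p$, and $g$ is differentiable at $\nabla v(p)$. Differentiability at a point includes finiteness near it. For $\lambda>0$, define the tilted expectation
$$\mathbb E_{\lambda,p}[Z]=\frac{\mathbb E\big[Z\,e^{\lambda(p'x^*-w^*)}\big]}{\mathbb E\big[e^{\lambda(p'x^*-w^*)}\big]}.$$

**Proposition 1.** *Let Assumption 1 hold. Then $p^*$ is almost surely regular. At every regular $p$,*
$$\mathbb E_{\lambda,p}\Big[|x^*-\nabla v(p)|^2+|y^*-A^{-1}(p-b)|^2\Big]\to0\qquad\text{as }\lambda\to\infty.$$

## 3. Econometric model and identification

The econometrician observes the distribution of
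$$x=x^*+\varepsilon_x,\qquad w=w^*+\varepsilon_w,\qquad y=y^*+\varepsilon_y.\tag{3.1}$$
Write $z=(x',w)'$, and define $z^*$ and $\varepsilon_z$ in the same way. A *structure* is an economy together with a joint distribution of $x^*$ and the errors. Two structures are *observationally equivalent* if they generate the same distribution of $(z,y)$.

**Assumption 2.** (i) $\varepsilon_z$ has mean zero and is independent of $x^*$. (ii) $\mathbb E[\varepsilon_y\mid x^*,\varepsilon_z]=0$.

The $d+1$ components of $\varepsilon_z$ may be dependent, asymmetric, discrete, or heavy tailed, and their characteristic function may have zeros. The next assumption is imposed only on the true economy.

**Assumption 3.** (i) $\mathbb E\exp(t'x^*-\lambda w^*)<\infty$ for all $t\in\mathbb R^d$ and $\lambda>0$. (ii) One of the following holds:

- (a) $\mathcal Y$ is convex and the density of $Q$ is positive almost everywhere on it;
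- (b) $\mathcal X$ is a compact box on which $g$ is strictly convex and $C^2$.

Since $g$ has an affine minorant, part (i) holds whenever $P$ has an everywhere finite moment generating function. This covers bounded skills, normal skills, and finite normal mixtures.

Part (i) also holds if $\sup_{y\in\mathcal Y}u'Ay=\infty$ for every limit $u$ of $x_k/|x_k|$ with $x_k\in\mathcal X$ and $|x_k|\to\infty$. In that case the inequality $g(x)\ge p'x-v(p)$ forces $g(x)/|x|\to\infty$ on $\mathcal X$. This covers lognormal attributes with a positive diagonal $A$. Case (a) of part (ii) requires no smoothness and does not restrict $\mathcal X$.

**Theorem 1.** *Let the true structure satisfy Assumptions 1–3. Every observationally equivalent structure that satisfies Assumptions 1 and 2 has the same technology $(A,b)$.*

When the errors have everywhere finite moment generating functions, their contribution cancels from a ratio of observed moments. Proposition 1 then gives, at every regular price,
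$$\lim_{\lambda\to\infty}\frac{\mathbb E\big[y\,e^{\lambda(p'x-w)}\big]}{\mathbb E\big[e^{\lambda(p'x-w)}\big]}=A^{-1}(p-b).\tag{3.2}$$
Theorem 1 does not require these moments to exist.

Assumption 2(ii) excludes correlation between $\varepsilon_y$ and $\varepsilon_z$. Such correlation is plausible when skills and requirements are built from the same occupational scores. It can be allowed when it comes from a normal component.

**Assumption 2′.** The error vector is $\xi+\nu$, where $\xi$ satisfies Assumption 2 and $\nu$ is a mean-zero normal vector in $\mathbb R^{2d+1}$ that is independent of $(x^*,\xi)$.

**Corollary 1.** *If the true $\mathcal Y$ is bounded or equals $\mathbb R^d$, Theorem 1 holds with Assumption 2′ in place of Assumption 2 for both structures.*

In particular, the technology is identified when the attributes on each side are normal and the errors are jointly normal, independent of $x^*$, with an unrestricted covariance matrix.

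A stronger condition on $\varepsilon_y$ identifies the rest of the model.

**Assumption 4.** $\varepsilon_y$ is independent of $(x^*,\varepsilon_z)$.

**Theorem 2.** *Let the true structure satisfy Assumptions 1–4, and let the characteristic function of its $\varepsilon_y$ be nonzero on a dense set. Every observationally equivalent structure that satisfies Assumptions 1, 2, and 4 has the same technology, the same joint distribution of $(x^*,w^*,y^*)$, and the same error distribution.*

The next result shows the role of the error assumptions.

**Proposition 2.**

*(i) Let Assumption 1 hold with $P=\mathcal N(0,\Sigma)$, and let $\varepsilon_x\sim\mathcal N(0,\Omega)$ with $\Omega$ positive definite. Let $x^*,\varepsilon_x,\varepsilon_w,\varepsilon_y$ be independent, with mean-zero errors, and put $R=\Sigma(\Sigma+\Omega)^{-1}$. The same data are generated by an economy with technology $(R'A,R'b)$ in which skills are exactly observed and the other errors have mean zero given skills.*

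*(ii) Take any two economies that satisfy Assumption 1 and have the same mean of $(z^*,y^*)$. They generate the same data for suitable mean-zero error vectors $(\varepsilon_z,\varepsilon_y)$ that are independent of $x^*$.*

*(iii) There are two observationally equivalent structures satisfying Assumptions 1–3 that differ in $P$, in $Q$, and in $g$.*

By part (i), the conditional mean restrictions of Kim and Lee do not suffice once skills are mismeasured. By part (ii), the dependence between $\varepsilon_y$ and $\varepsilon_z$ cannot be left entirely free. Part (iii) shows that Theorem 1 recovers the technology even when the data cannot be deconvolved.

**Remark 1.** In case (b), linearity in $y$ plays no role. Suppose the surplus is $x'\varphi(y)$ for an unknown $C^1$ diffeomorphism $\varphi$ of $\mathbb R^d$, with square integrable skill prices. The proof of Theorem 1, with $\varphi^{-1}(p)$ in place of $A^{-1}(p-b)$, shows that a rival $\tilde\varphi$ equals $\varphi$ at almost every job of the rival economy.

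## 4. Sieve-based estimation

Fix a constant $K$. Let $\mathcal E_0$ be the class of economies with the following properties:

1. $\mathcal X$ is a compact box in $[-K,K]^d$, on which the density $f$ of $P$ satisfies $K^{-1}\le f\le K$.
2. $g\in C^2(\mathcal X)$, with $|g|\le K$, $|\nabla g|\le K$, and $K^{-1}I\le\nabla^2g\le KI$ on $\mathcal X$.
3. The norms of $A$, $A^{-1}$, and $b$ are at most $K$.

For an integer $m\ge1$, let $\mathcal E_m$ be the subclass in which $\|f\|_{C^m(\mathcal X)}\le K$ and $\|g\|_{C^{m+2}(\mathcal X)}\le K$. The box is unknown. All these economies satisfy Assumptions 1 and 3.

For an economy $\eta$ and $t\in\mathbb R^{d+1}$, define
$$\Phi_\eta(t)=\mathbb E_\eta\big[e^{\mathrm it'z^*}\big],\qquad\Psi_\eta(t)=\mathbb E_\eta\big[y^*e^{\mathrm it'z^*}\big].$$
The corresponding moments of the observed data are
$$\hat\Phi(t)=\frac1n\sum_{j=1}^ne^{\mathrm it'z_j},\qquad\hat\Psi(t)=\frac1n\sum_{j=1}^ny_je^{\mathrm it'z_j}.$$
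Let $\eta_0$ be the true economy and $\phi$ the characteristic function of $\varepsilon_z$. Under Assumption 2, these sample moments have means $\Phi_{\eta_0}\phi$ and $\Psi_{\eta_0}\phi$. Cross multiplication eliminates $\phi$, which leads to the criterion
$$\mathcal C_n(\eta)=\sup_{t\in\mathbb R^{d+1}}\frac{\big|\hat\Psi(t)\Phi_\eta(t)-\hat\Phi(t)\Psi_\eta(t)\big|}{1+|t|}.\tag{4.1}$$

Let $\mathcal E_{m,n}\subset\mathcal E_m$ be a finite sieve that approximates every $\eta\in\mathcal E_m$ to within $n^{-1/2}$ in the distance
$$\sup_t\frac{|\Phi_\eta(t)-\Phi_{\tilde\eta}(t)|+|\Psi_\eta(t)-\Psi_{\tilde\eta}(t)|}{1+|t|}.$$
Such sieves exist by the Arzelà–Ascoli theorem, because the transforms are uniformly bounded and uniformly Lipschitz. The estimator $\hat\eta_n$ minimizes (4.1) over $\mathcal E_{m,n}$, and $\hat\theta_n$ is its technology. No feature of the error distribution enters its construction.

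## 5. Asymptotic theory for the sieve estimator

The criterion need not determine $f$ or $g$, so we bound the error in $\theta$ directly.

**Proposition 3.** *Let $\eta,\tilde\eta\in\mathcal E_m$, let $F=\Psi_\eta\Phi_{\tilde\eta}-\Phi_\eta\Psi_{\tilde\eta}$, and let $0<\epsilon<1/20$.*

*(i) If $r>0$ and $|F(t)|\le\epsilon$ for $|t|\le r$, then*
$$|\theta-\tilde\theta|\le C\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.$$

*(ii) If $m\ge1$, $a\ge0$, and $|F(t)|\le\epsilon(1+|t|)^a$ for all $t$, then*
$$|\theta-\tilde\theta|\le C\epsilon^{m/(m+2d+2a)}.$$

*The constants depend only on $K,d,m,r$, and $a$.*

**Assumption 5.** (i) The sample is i.i.d. and $\eta_0\in\mathcal E_m$. (ii) $\mathbb E|\varepsilon_z|^2\le K$ and $\mathbb E[|\varepsilon_y|^2\mid x^*,\varepsilon_z]\le K$.

Write $r_n=\log\log n/\log n$.

**Theorem 3.** *Let Assumptions 2 and 5 hold.*

*(i) For every $m\ge0$, $|\hat\theta_n-\theta_0|=O_p(r_n)$.*

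*(ii) Suppose also that $m\ge1$ and that, for some $\kappa\ge0$, $|\phi(t)|\ge K^{-1}(1+|t|)^{-\kappa}$ for all $t$. Then*
$$|\hat\theta_n-\theta_0|=O_p\Big(n^{-\frac{m}{2(m+2d+2\kappa+2)}}\Big).$$

*Both bounds are uniform over the structures that satisfy their conditions.*

The exponent in part (ii) tends to $1/2$ as $m$ grows, and the estimator does not use $\kappa$. For normal errors, no finite degree of smoothness yields a polynomial rate.

**Theorem 4.** *Let $\gamma_0=3$ and $\gamma_m=5m+6$ for $m\ge1$. If $K$ is large enough given $d$ and $m$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat A}\ \sup\ \Pr\big(|\hat A-A|\ge c\,r_n^{\gamma_m}\big)\ge\frac12.$$
*The infimum is over all estimators. The supremum is over structures that satisfy Assumptions 2 and 5 with $\varepsilon_z\sim\mathcal N(0,I_{d+1})$.*

On $\mathcal E_0$, the minimax rate therefore lies between $r_n^3$ and $r_n$. We do not determine its exponent.

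## 6. Conclusion

Under Assumptions 1–3, mismeasured skills do not prevent identification of the technology in a bilinear matching model. Equilibrium makes the wage convex and ties its slope to the job, and these two facts take the place of an instrument. The cost of mismeasurement is a loss of precision, which is severe when the errors are normal.

Several questions remain. We have not shown whether root-$n$ inference is possible under ordinary smooth errors, and we have not studied computation or finite-sample performance. Our assumptions also exclude multiplicative wage errors and discrete distributions of true job requirements.

## Appendix A. Technical proofs

Throughout, $C$ and $c$ are positive constants that may change from line to line. A tilde marks the objects of a second economy.

### Proof of Proposition 1

Let $\mathcal Z$ be the support of $z^*$. Then $v(p)=\sup_{(x,w)\in\mathcal Z}(p'x-w)$, so $v$ is convex and lower semicontinuous. Almost surely, $z^*\in\mathcal Z$ and $p^*$ is a subgradient of $g$ at $x^*$. Hence $v(p)\ge p'x^*-w^*$ for all $p$, with equality at $p=p^*$. The conjugate of $v$ therefore has value $w^*$ and subgradient $p^*$ at $x^*$, which justifies the normalization of $g$.

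A convex function is differentiable at Lebesgue-almost every point where it is finite (Rockafellar, 1970, Theorem 25.5). Since $x^*$ and $p^*$ have densities, we have $\nabla v(p^*)=x^*$ and $\nabla g(x^*)=p^*$ almost surely. Thus $p^*$ is almost surely regular.

Define the profit shortfall
$$B_p(x)=v(p)+g(x)-p'x\ge0.$$
We record three facts. First, $g$ and $v$ have affine minorants and $w^*=p^{*\prime}x^*-v(p^*)$, so
$$|w^*|\le C(1+|x^*|)(1+|p^*|).\tag{A.1}$$
Second, for each $p_0\in D$ there is $r>0$ such that
$$B_p(x)\ge r|x|-C\qquad\text{for all }x\text{ and all }|p-p_0|\le r.\tag{A.2}$$
This follows from $B_{p+rx/|x|}(x)\ge0$ and the boundedness of $v$ near $p_0$.

Third, let $p$ be regular and $u=\nabla v(p)$. The function $B_p$ is convex, is lower semicontinuous, and vanishes only at $u$. It is therefore bounded away from zero on each sphere around $u$, and convexity gives
$$\inf_{|x-u|\ge\epsilon}B_p(x)>0\qquad\text{for every }\epsilon>0.\tag{A.3}$$

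Choose $c>0$ with $2c$ below this infimum. The definition of $v$ gives $\Pr(B_p(x^*)<c)>0$. For any integrable $Z\ge0$,
$$\mathbb E_{\lambda,p}\big[Z\,1\{|x^*-u|\ge\epsilon\}\big]\le\frac{e^{-\lambda c}\,\mathbb EZ}{\Pr(B_p(x^*)<c)}\to0.$$
Take $Z=|x^*-u|^2+|y^*-A^{-1}(p-b)|^2$. Since $g$ is differentiable at $u$ with gradient $p$, its subgradients near $u$ are near $p$ (Rockafellar, 1970, Corollary 24.5.1). So $Z$ is uniformly small on $\{|x^*-u|<\epsilon\}$ when $\epsilon$ is small. The result follows. ∎

### Proof of Theorem 1

**Step 1: Equivalent structures have the same tilted means.** Fix $p\in\tilde D$. For a square integrable function $H$ of $x^*$, put
$$L_H(\zeta)=\mathbb E\big[He^{\zeta(p'x^*-w^*)}\big],\qquad L=L_1.$$
By Assumption 3(i), $L_H$ is continuous on $\{\operatorname{Re}\zeta\ge0\}$ and holomorphic in its interior. The same holds in the second economy, because $p'\tilde x^*-\tilde w^*\le\tilde v(p)<\infty$.

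For imaginary $\zeta$, let $\chi(\zeta)=\mathbb Ee^{\zeta(p'\varepsilon_x-\varepsilon_w)}$. Assumption 2 gives
$$\mathbb E\big[e^{\zeta(p'x-w)}\big]=L\chi,\qquad\mathbb E\big[ye^{\zeta(p'x-w)}\big]=L_{y^*}\chi.\tag{A.4}$$
The left sides are common to the two structures. Hence $(L_{y^*}\tilde L-\tilde L_{\tilde y^*}L)\chi=0$ on the imaginary axis.

Since $\chi\ne0$ near zero, the factor in parentheses vanishes on a segment of that axis. By Schwarz reflection and the identity theorem, it vanishes on the whole half-plane. Evaluating at $\zeta=\lambda>0$ gives
$$\mathbb E_{\lambda,p}[y^*]=\tilde{\mathbb E}_{\lambda,p}[\tilde y^*]\qquad\text{for all }\lambda>0,\ p\in\tilde D.\tag{A.5}$$

We may differentiate (A.5) in $p$ under the expectations. Domination follows from Assumption 3(i) and the Cauchy–Schwarz inequality in the true economy, and from (A.2) in the second. After division by $\lambda$,
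$$\operatorname{Cov}_{\lambda,p}(y^*,x^*)=\widetilde{\operatorname{Cov}}_{\lambda,p}(\tilde y^*,\tilde x^*).$$

Now apply Proposition 1 to the second economy. For $\tilde Q$-almost every $y$, the price $p=\tilde Ay+\tilde b$ is regular there. At this price the *true* economy therefore satisfies
$$\mathbb E_{\lambda,p}[y^*]\to y,\qquad\operatorname{Cov}_{\lambda,p}(y^*,x^*)\to0.\tag{A.6}$$

**Step 2: A converse to Proposition 1.** Suppose that (A.6) holds for some $p\in\mathbb R^d$ and that $p^\circ=Ay+b$ is regular in the true economy. We show that $p=p^\circ$.

Let $\bar p_\lambda=\mathbb E_{\lambda,p}[p^*]$, so that $\bar p_\lambda\to p^\circ$. The expectations below are finite by (A.1) and Assumption 3(i). Jensen's inequality gives
$$v(\bar p_\lambda)\le\mathbb E_{\lambda,p}[v(p^*)]=\mathbb E_{\lambda,p}[p^{*\prime}x^*-w^*].$$
Rearranging,
$$0\le\mathbb E_{\lambda,p}\big[B_{\bar p_\lambda}(x^*)\big]\le\operatorname{tr}\operatorname{Cov}_{\lambda,p}(p^*,x^*)\to0.\tag{A.7}$$

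By (A.2) at $p^\circ$, the quantity $\mathbb E_{\lambda,p}|x^*|$ stays bounded as $\lambda\to\infty$. Since $v$ is continuous at $p^\circ$, (A.7) implies $\mathbb E_{\lambda,p}[B_{p^\circ}(x^*)]\to0$. By (A.3), $x^*$ converges to $u=\nabla v(p^\circ)$ in tilted probability. Consequently
$$p'x^*-w^*=(p-p^\circ)'x^*+v(p^\circ)-B_{p^\circ}(x^*)\ \longrightarrow\ p'u-g(u)$$
in tilted probability.

On the other hand, take any real numbers $a_1<a_2<v(p)$. The tilted probability of $\{p'x^*-w^*\le a_1\}$ is at most
$$\frac{e^{-\lambda(a_2-a_1)}}{\Pr(p'x^*-w^*>a_2)},$$
which tends to zero. It follows that $v(p)\le p'u-g(u)$, so $p$ is a subgradient of $g$ at $u$. Regularity of $p^\circ$ means that the only such subgradient is $p^\circ$. Hence $p=p^\circ$.

**Step 3: Conclusion.** In case (a), $\mathcal Y$ is closed and convex, so the limit $y$ in (A.6) belongs to $\mathcal Y$. The set of $y\in\mathcal Y$ for which $Ay+b$ is not regular is $Q$-null by Proposition 1. It is thus Lebesgue-null, and hence $\tilde Q$-null. Step 2 gives
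$$\tilde Ay+\tilde b=Ay+b\qquad\text{for }\tilde Q\text{-almost every }y.\tag{A.8}$$

In case (b), $p'x-g(x)$ has a unique maximizer $u$ on $\mathcal X$, and the tilted distribution concentrates there. Since $T$ is continuous, (A.6) gives $y=T(u)$. The set $T(\partial\mathcal X)$ is Lebesgue-null because $T$ is $C^1$. For $\tilde Q$-almost every $y$, the point $u$ is therefore interior. Then $p=\nabla g(u)=Ay+b$, this price is regular, and (A.8) holds again.

Two affine maps that agree on a set of positive Lebesgue measure are equal. Thus $\tilde\theta=\theta$. In both cases we have also found a price that is regular in the two economies. ∎

### Proof of Corollary 1

Let $k(p)=\operatorname{Cov}(\nu_y,\,p'\nu_x-\nu_w)$, which is affine in $p$. Normality gives
$$\mathbb E\big[\nu_ye^{\zeta(p'\nu_x-\nu_w)}\big]=\zeta k(p)\,\mathbb E\big[e^{\zeta(p'\nu_x-\nu_w)}\big].$$
So (A.4) holds with $L_{y^*}+\zeta k(p)L$ in place of $L_{y^*}$. The same continuation argument yields
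$$\mathbb E_{\lambda,p}[y^*]-\tilde{\mathbb E}_{\lambda,p}[\tilde y^*]=\lambda\big(\tilde k(p)-k(p)\big),\qquad p\in\tilde D.$$

The second term on the left converges at the regular prices of the second economy, which form a set of positive measure. The first term is bounded if $\mathcal Y$ is bounded. If $\mathcal Y=\mathbb R^d$, case (a) applies, so almost every $p$ is regular in the true economy and the first term converges there.

Hence $k=\tilde k$ on a set of positive measure, and so everywhere. This restores (A.5), and the rest of the proof is unchanged. ∎

### Proof of Theorem 2

Theorem 1 gives $\tilde\theta=\theta$. Let $\phi_y$ be the characteristic function of $\varepsilon_y$. Repeating the derivation of (A.5) with $e^{\mathrm i\omega'y}$ in place of $y$ gives
$$\phi_y(\omega)\,\mathbb E_{\lambda,p}\big[e^{\mathrm i\omega'y^*}\big]=\tilde\phi_y(\omega)\,\tilde{\mathbb E}_{\lambda,p}\big[e^{\mathrm i\omega'\tilde y^*}\big]\tag{A.9}$$
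for all $\omega\in\mathbb R^d$, $\lambda>0$, and $p\in\tilde D$.

Choose $p$ regular in both economies and let $\lambda\to\infty$. Both tilted expectations tend to $\exp\{\mathrm i\omega'A^{-1}(p-b)\}$, so $\phi_y=\tilde\phi_y$. This function is nonzero on a dense set. The distribution of $y$ therefore gives $Q=\tilde Q$, and (A.9) shows that the tilted distributions of $y^*$ and $\tilde y^*$ coincide.

Almost surely, $x^*=X(y^*)$ and $w^*=W(y^*)$, where $X(y)=\nabla v(Ay+b)$ and $W=g\circ X$. The tilted distribution of $y^*$ has $Q$-density proportional to $e^{\lambda(p'X-W)}$. Thus
$$p'(X-\tilde X)-(W-\tilde W)$$
is $Q$-almost surely constant for each $p\in\tilde D$. The constant is zero because the errors have mean zero. Taking $d+1$ affinely independent prices gives $X=\tilde X$ and $W=\tilde W$ almost surely. So the latent distributions coincide.

Finally, for every $p\in\mathbb R^d$ we now have $L\chi=L\tilde\chi$ on the imaginary axis. The function $L$ cannot vanish on a segment of that axis, so $\chi=\tilde\chi$. The multiples of the vectors $(p',-1)'$ are dense in $\mathbb R^{d+1}$. Hence $\varepsilon_z$ and $\tilde\varepsilon_z$ have the same distribution. Assumption 4 then determines the joint distribution of the errors. ∎

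### Proof of Proposition 2

(i) Given $x$, the vector $x^*$ is distributed as $Rx+\xi$, where $\xi$ is a nondegenerate mean-zero normal vector whose distribution does not depend on $x$. Hence
$$\bar g(x):=\mathbb E[w\mid x]=\mathbb E_\xi\,g(Rx+\xi)$$
is smooth and convex. With $\bar T(x)=\mathbb E[y\mid x]$, its gradient is $\nabla\bar g=R'A\bar T+R'b$.

The Hessian of $\bar g$ is positive definite. Otherwise the second derivative of $g$ in some direction, which is a nonnegative measure, would have zero Gaussian integral. Then $g$ would be affine with a constant slope in that direction, and $Q$ would lie on a hyperplane.

It follows that $\bar T(x)$ has a density, and it has finite second moments. So $(\bar g,\bar T)$ is an equilibrium for the technology $(R'A,R'b)$ with skills $x$. The errors $w-\bar g(x)$ and $y-\bar T(x)$ have mean zero given $x$.

(ii) In each economy, take as the error an independent, centered copy of the other economy's latent vector.

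(iii) Let $A=I$ and $b=0$. Take independent $U\sim\mathcal N(0,\Sigma)$ and $\tilde U\sim\mathcal N(0,\tilde\Sigma)$ with distinct positive definite covariance matrices. Set $x^*=U$, $w^*=U'\Sigma^{-1}U/2$, and $y^*=\Sigma^{-1}U$, and define the second economy likewise. Both satisfy Assumptions 1 and 3, and $\mathbb Ez^*=\mathbb E\tilde z^*$. In both structures let
$$z=z^*+\tilde z^*-\mathbb Ez^*.$$

Given $U+\tilde U=a$, the density of $U$ is proportional to $e^{-G}$, where $G(u)=g(u)+\tilde g(a-u)$. Moreover $w^*+\tilde w^*=G(U)$ and $y^*-\tilde y^*=\nabla G(U)$. The quadratic $G$ is even about its minimizer, and $\nabla G$ is odd. Therefore
$$\mathbb E[y^*\mid z]=\mathbb E[\tilde y^*\mid z]=:M(z).$$

In the first structure, draw $V$ from the conditional distribution of $\tilde y^*$ given $z$, independently of $(U,\tilde U)$ given $z$, and put $\varepsilon_y=V-M(z)$. Define the second structure symmetrically. Assumption 2 holds in both. In each, conditionally on $z$, the vector $y+M(z)$ is the sum of independent draws from the conditional distributions of $y^*$ and $\tilde y^*$. The structures are therefore observationally equivalent. ∎

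### Proof of Proposition 3

Since the technologies are bounded, we may assume that $\epsilon$ is small. Draw the two economies independently and fix $|p|\le K$. Let $u$ and $\tilde u$ minimize $B_p$ and $\tilde B_p$ on the respective boxes. Put
$$S=B_p(x^*)+\tilde B_p(\tilde x^*),\qquad H=y^*-\tilde y^*,\qquad H_0=T(u)-\tilde T(\tilde u).$$
There is a constant $\bar S$ with $0\le S\le\bar S$. Strong convexity gives $B_p(x)\ge|x-u|^2/(2K)$, and similarly for $\tilde B_p$. Hence
$$|H-H_0|\le C\sqrt S,\qquad\big|\mathbb E[He^{\mathrm i\tau S}]\big|=|F(-\tau p,\tau)|.\tag{A.10}$$

**Step 1: A logarithmic bound on $H_0$.** Let $N$ be the largest integer with $N!\le1/\epsilon$, so that $N\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$. We use the standard fact that a polynomial of degree at most $N$, bounded by one on a fixed interval, has coefficients bounded by $C^N$.

On $|\tau|\le r/(K+1)$, the degree-$N$ Taylor polynomial of $\mathbb E[He^{\mathrm i\tau S}]$ is bounded by $\epsilon+C^N/N!$. It follows that $|\mathbb E[HS^j]|\le C^Nj!/N!$ for $j\le N$. Thus every polynomial $\psi$ of degree at most $N/2$ that is bounded by one on $[0,\bar S]$ satisfies
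$$\big|\mathbb E[H\psi(S)]\big|\le C^NN^{-N/2}.\tag{A.11}$$

Let $\ell=2d+1$, $k=\lfloor N/(2\ell)\rfloor$, and $s_0=\bar S/k^2$. Take the Jackson kernel
$$\psi(\bar S\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^{2\ell}.$$
This is a polynomial of degree $\ell(k-1)$. It satisfies $0\le\psi(s)\le\min\{1,(s_0/s)^\ell\}$ on $[0,\bar S]$, and $\psi\ge(2/\pi)^{2\ell}$ on $[0,s_0]$.

Let $\Gamma(s)=\Pr(S\le s)$. For $M\ge1$, contraction by the factor $1/M$ toward $(u,\tilde u)$ maps $\{S\le Ms\}$ into $\{S\le s\}$, by convexity. The density bounds then give
$$\Gamma(Ms)\le K^4M^{2d}\,\Gamma(s).$$
In particular $\mathbb E\psi(S)\ge c\,\Gamma(s_0)\ge ck^{-4d}$. Splitting $\{S>s_0\}$ into dyadic ranges gives
$$\mathbb E\big[\sqrt S\,\psi(S)\big]\le C\sqrt{s_0}\,\Gamma(s_0)\sum_{j\ge0}2^{j(1/2-\ell+2d)}\le\frac Ck\,\mathbb E\psi(S).$$
Combining this with (A.10) and (A.11),
$$|H_0|\le\frac Ck+k^{4d}C^NN^{-N/2}\le\frac CN\qquad\text{for all }|p|\le K.\tag{A.12}$$

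**Step 2: From $H_0$ to the technology.** The maps $T$ and $\tilde T$ are uniformly Lipschitz, and the volume of $T(\mathcal X)$ is bounded below. The $\rho$-neighborhood of $T(\partial\mathcal X)\cup\tilde T(\partial\tilde{\mathcal X})$ has volume at most $C\rho$ for $\rho\le1$. Fix a small constant $\rho$ such that the part $\mathcal Y_0$ of $T(\mathcal X)$ outside this neighborhood has volume at least $c$.

For $y\in\mathcal Y_0$, take $p=Ay+b$. Then $|p|\le K$ and $T(u)=y$. By (A.12), $|\tilde T(\tilde u)-y|\le\rho/2$ when $\epsilon$ is small. So $u$ and $\tilde u$ are at least a fixed distance from the boundaries of their boxes. In particular $\nabla\tilde g(\tilde u)=p$, and
$$\tilde AH_0=(\tilde A-A)y+\tilde b-b.$$

An affine function bounded by $\delta$ on $\mathcal Y_0$ has coefficients bounded by $C\delta$, because a bounded set of volume at least $c$ cannot fit in a thin slab. Therefore
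$$|\theta-\tilde\theta|\le C\sup_{y\in\mathcal Y_0}|H_0|.\tag{A.13}$$
Together with (A.12), this proves (i).

**Step 3: The smooth case.** The hypothesis of (ii) implies that of (i) with $r=1$ and $2^a\epsilon$ in place of $\epsilon$, so Step 2 applies. Fix $y\in\mathcal Y_0$ and its price $p$.

Now let $\psi\ge0$ be a fixed smooth function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define
$$J(h)=h^{-2d}\,\mathbb E\big[H\psi(S/h^2)\big].$$
Fourier inversion and (A.10) give $|J(h)|\le C\epsilon h^{-2d-2a}$ for $0<h\le1$.

Substitute $x^*=u+h\xi$ and $\tilde x^*=\tilde u+h\tilde\xi$. Only $|\xi|,|\tilde\xi|\le\sqrt{2K}$ contribute. For $h$ below a constant $h_0$, these points lie inside the boxes, and
$$J(h)=\iint\big[T(u+h\xi)-\tilde T(\tilde u+h\tilde\xi)\big]\,\psi(S_h)\,f(u+h\xi)\,\tilde f(\tilde u+h\tilde\xi)\,d\xi\,d\tilde\xi,$$
where
$$S_h=\int_0^1(1-t)\big[\xi'\nabla^2g(u+th\xi)\xi+\tilde\xi'\nabla^2\tilde g(\tilde u+th\tilde\xi)\tilde\xi\big]\,dt.$$

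This expression extends $J$ to $[0,h_0]$ with a uniformly bounded $C^m$ norm. It also shows that $J(0)$ is $H_0$ times a scalar that is bounded away from zero. The $m$-th finite difference of $J$ satisfies
$$\Big|\sum_{j=0}^m(-1)^j\binom mjJ(jh)\Big|\le Ch^m\qquad\text{for }mh\le h_0.$$
Hence $|H_0|\le C(h^m+\epsilon h^{-2d-2a})$. Take $h=\epsilon^{1/(m+2d+2a)}$ and use (A.13). ∎

### Proof of Theorem 3

Let
$$\Delta_n=\sup_t\frac{|\hat\Phi-\Phi_{\eta_0}\phi|(t)+|\hat\Psi-\Psi_{\eta_0}\phi|(t)}{1+|t|}.$$
The functions $(1,y')'e^{\mathrm it'z}$ have envelope $1+|y|$ and Lipschitz constant $(1+|y|)|z|$ in $t$. Both have bounded second moments by Assumption 5. On $|t|\le2^j$, the bracketing numbers at radius $\delta$ are therefore at most $(C2^j/\delta)^{d+1}$.

The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds the expected supremum of the numerator over this ball by $C\sqrt{(j+1)/n}$. Summing over dyadic shells with weights $2^{1-j}$ gives $\mathbb E\Delta_n\le Cn^{-1/2}$.

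Define the population criterion
$$\mathcal C(\eta)=\sup_t\frac{|\phi(t)|\,|\Psi_{\eta_0}\Phi_\eta-\Phi_{\eta_0}\Psi_\eta|(t)}{1+|t|}.$$
We have $|\mathcal C_n-\mathcal C|\le C\Delta_n$ on $\mathcal E_m$, and the sieve contains an economy at which $\mathcal C\le Cn^{-1/2}$. Thus $\mathcal C(\hat\eta_n)=O_p(n^{-1/2})$ uniformly.

Since $|\phi(t)|\ge1-\sqrt K\,|t|$, part (i) follows from Proposition 3(i) with $r=1/(2\sqrt K)$. Part (ii) follows from Proposition 3(ii) with $a=\kappa+1$. ∎

### Proof of Theorem 4

First let $d=1$. Put $k=\lceil3/r_n\rceil$ and $N=C_0k^2$, where $C_0$ is a large integer. On $[0,1]$, take
$$g(x)=\frac{x^2}2+\frac{\alpha\cos(2\pi Nx)}{(2\pi N)^2},\qquad\alpha=\frac12(2\pi N)^{-m}.$$
Then $1/2\le g''\le3/2$, and the $C^{m+2}$ norm of $g$ is bounded.

**Step 1: A polynomial inequality.** Let $\mathcal V$ be the space of functions $G(x,\vartheta)$ on $[0,1]\times\mathbb R/\mathbb Z$ that are polynomials of degree at most $2k+1$ in $x$ and trigonometric polynomials of degree at most $k+1$ in $\vartheta$. Write $G^\flat(x)=G(x,Nx)$. Then
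$$\|G^\flat\|_1=\int_0^1\frac1N\sum_{j=0}^{N-1}\Big|G\Big(\frac{j+\vartheta}N,\vartheta\Big)\Big|\,d\vartheta.$$
This Riemann sum differs from $\|G\|_1$ by at most $N^{-1}\|\partial_xG\|_1$. The $L^1$ Markov inequality (Hille, Szegő, and Tamarkin, 1937) states that $\|q'\|_1\le C(\deg q)^2\|q\|_1$ for polynomials on $[0,1]$. So for large $C_0$,
$$\tfrac12\|G\|_1\le\|G^\flat\|_1\le2\|G\|_1\qquad\text{for all }G\in\mathcal V.\tag{A.14}$$

Let $\mathcal P$ be the space of functions of $x$ that are polynomials of degree at most $k$ in $(x,g(x))$. Any $q_0,q_1\in\mathcal P$ can be written as $G_0^\flat,G_1^\flat$, where each $G_j$ is even in $\vartheta$ and has degrees at most $2k$ in $x$ and $k$ in $\vartheta$. Then $q_0+g'q_1=G^\flat$ with
$$G=G_0+xG_1-\frac\alpha{2\pi N}\sin(2\pi\vartheta)\,G_1\in\mathcal V.$$
The last term is the odd part of $G$ in $\vartheta$, so its $L^1$ norm is at most $\|G\|_1$.

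Bounding Fourier coefficients gives $\sup_\vartheta|G_1|\le(2k+1)\int|G_1|\,d\vartheta$. The set $\{|\sin2\pi\vartheta|\le1/(6k)\}$ has measure at most $1/(6k)$, so it carries at most half of $\|G_1\|_1$. Hence $\|\sin(2\pi\vartheta)G_1\|_1\ge\|G_1\|_1/(12k)$. With (A.14), we obtain
$$\|q_1\|_1\le\frac{CNk}\alpha\,\|q_0+g'q_1\|_1\le Ck^{2m+3}\,\|q_0+g'q_1\|_1.\tag{A.15}$$

**Step 2: Moment matching.** By (A.15), the linear functional $q_0+g'q_1\mapsto\int g'q_1$ is well defined on a subspace of $L^1[0,1]$ and has norm at most $Ck^{2m+3}$. The Hahn–Banach theorem gives a function $h$ with $\|h\|_\infty\le Ck^{2m+3}$ such that
$$\int hq=0,\qquad\int hg'q=\int g'q\qquad\text{for all }q\in\mathcal P.\tag{A.16}$$

If $m\ge1$, replace $h$ by its $L^2$ projection $G^\flat$ onto $\mathcal V^\flat$. This preserves (A.16), and (A.14) gives $\|G\|_1\le Ck^{2m+3}$. The $L^1$ Markov inequality in $x$ and the Fourier coefficient bound in $\vartheta$ give $\|G\|_\infty\le Ck^3\|G\|_1$. Differentiating $G^\flat$ applies $\partial_x+N\partial_\vartheta$ to $G$. By the Markov and Bernstein inequalities, this multiplies the supremum norm by at most $Ck^3$. Thus $\|h\|_{C^m}\le Ck^{5m+6}$.

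Let $\delta=ck^{-\gamma_m}$ with $c$ small. Define two economies with the common wage function $g$, with $b=0$, and with
$$f_\pm=1\pm\delta h,\qquad A_\pm=(1\mp\delta)^{-1},\qquad T_\pm=(1\mp\delta)g'.$$
Both belong to $\mathcal E_m$, and $|A_+-A_-|\ge2\delta$. Moreover
$$f_+-f_-=2\delta h,\qquad f_+T_+-f_-T_-=2\delta(h-1)g'.$$
By (A.16), both differences are orthogonal to $\mathcal P$.

**Step 3: The two samples cannot be distinguished.** Let $\varepsilon_z\sim\mathcal N(0,I_2)$ be independent of $(x^*,y)$. Let $y$ take the values $2$ and $-2$, with conditional mean $T_\pm(x^*)$. Assumptions 2 and 5 hold for large $K$.

For each value of $y$, the two densities of $(z,y)$ differ by $\sigma*\varphi$. Here $\varphi$ is the standard normal density, and $\sigma$ is a signed measure on $\{|z|\le2\}$ with total variation at most 2. By Step 2, its moments of order at most $k$ vanish. The Cauchy–Schwarz inequality gives
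$$\|\sigma*\varphi\|_1^2\le\int\frac{(\sigma*\varphi)^2}\varphi=\iint e^{z_1'z_2}\,\sigma(dz_1)\,\sigma(dz_2)\le4\sum_{j>k}\frac{4^j}{j!}=n^{-3+o(1)}.$$
The total variation distance between the two samples of size $n$ therefore tends to zero. By Le Cam's two-point inequality, every estimator errs by at least $\delta$ with probability at least $1/2-o(1)$ under one of the two structures.

For $d>1$, add independent skills $x_2^*,\dots,x_d^*$ that are uniform on $[0,1]$ and have independent standard normal errors. Set $y_j=y_j^*=x_j^*$, add $x_j^{*2}/2$ to the wage, and complete $A_\pm$ with an identity block. The new data are a function of the one-dimensional data and of independent variables whose distribution is the same in both structures. The total variation distance does not increase. ∎
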